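# How Much Randomization Does Debiasing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference for the coefficient of a treatment drawn from a known but arbitrary law, in a linear model with fixed controls and Gaussian noise of known level. Deterministic and fully randomized treatments are the two extreme cases. For every law with finite second moment, we bound the minimax length of a confidence interval above and below by quantiles of one quantity: the standard error of generalized least squares under a least favorable Gaussian working model. For compact, convex, symmetric nuisance classes, the bounds differ by a factor $O(\log n)$ and in the quantile level. For $s$-sparse controls they differ by a constant factor, by logarithmic factors in $s$ and in the quantile level, assuming bounded sparse eigenvalues and a polynomially bounded coefficient. The upper bounds are attained by a bootstrap whose noise hides the realized treatment from the nuisance fit, and they need no strong signals. For well-spread controls that are weakly correlated with the treatment, and $s$ below $n$ by logarithmic factors, randomizing $G$ equal clusters gives the minimax rate $n^{-1/2}+s/(n\sqrt G)$ up to logarithms.

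## 1 Introduction

Inference for one coefficient in the presence of many controls is a basic task in high-dimensional regression. Its difficulty depends on what is random. Existing theory mostly treats the design either as deterministic or as having independent rows.

Many designs lie in between. A treatment may be assigned to a few clusters, drawn from a short list of admissible assignments, or driven by a small number of random shocks. This paper determines what such limited randomization is worth.

### 1.1 Debiased Lasso

The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) has error of order at most $n^{-1/2}+s\log p/n$ on suitable designs, where $s$ of the $p$ coefficients are nonzero. The guarantee holds conditionally on the design and gives root-$n$ intervals when $s\ll\sqrt n/\log p$. For Gaussian designs with unknown covariance and $p$ polynomially larger than $s^2$, this rate is optimal (Cai and Guo, 2017).

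If the rows are Gaussian with known covariance, root-$n$ inference remains possible for $s$ up to $n$, apart from logarithms (Cai and Guo, 2017; Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Known randomness thus raises the admissible sparsity from about $\sqrt n$ to about $n$. We ask how much of that randomness is needed, and what the best rate is when there is less.

### 1.2 Bootstrap

Li (2017) corrected the debiased Lasso by the median of its bootstrapped errors. For incoherent deterministic designs this removes the bias caused by strong coefficients, so that the square-root restriction applies only to the weak ones. Li also noted an obstacle to combining the bootstrap with the leave-one-out arguments used for random designs: the fitted model that generates the bootstrap samples depends on the column of interest.

We show that the bootstrap noise can itself remove the dependence of the nuisance fit on that column, if its covariance is chosen for this purpose. We take the controls as fixed, the noise as Gaussian with known level, and the law of the treatment as known. Our results are as follows.

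- For every compact, convex, symmetric nuisance class and every treatment law with finite second moment, the minimax length lies between two quantiles of a least favorable standard error, up to a factor $O(\log n)$ (Theorem 3.4).
- The same description holds for sparse controls, up to constants and logarithmic changes in $s$. We assume a polynomially bounded coefficient and, for the upper bound, bounded sparse eigenvalues (Theorem 4.3).
- For well-spread controls that are weakly correlated with the treatment, and $s\log^6p\lesssim n$, the critical dimension of the randomization is $s^2/n$ up to logarithms (Theorem 5.1). For $s\ge\sqrt n$ and $n$ a power of two, root-$n$ inference takes $\log_2(s^2/n)+O(\log\log p)$ coin flips (Corollary 5.2).

Example 5.1 shows that the debiased Lasso can miss these rates by a power of $n$.

### 1.3 Some other related literature

For deterministic designs and convex classes, affine procedures are nearly minimax (Donoho, 1994; Armstrong and Kolesár, 2018). Theorem 3.4 is a counterpart of this theory for randomized treatments, where affine procedures can be far from optimal. The value of a known assignment law is the theme of Robins and Ritov (1997) and Candès et al. (2018). Wu (1981) and Kallus (2021) give minimax arguments for randomization with prescribed estimators. Heinrich et al. (2004) count the random bits needed for numerical integration.

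Among recent works, Juditsky and Nemirovski (2026) bound the risk for linear images of sparse signals under a given design, and Xie and Huang (2026) treat Gaussian designs with unknown covariance. Chen et al. (2026) show a quadratic gap in sample size for sup-norm recovery, according to whether signal and noise are chosen before or after an i.i.d. design. We know of no earlier minimax characterization that covers arbitrary treatment laws.

### 1.4 Notations

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The $l$-th column of $W$ is $W_l$, and $W_S$ collects the columns in $S$. For $N\succeq0$, put $\langle u,v\rangle_N=u^TNv$ and $\|v\|_N^2=v^TNv$. Total variation distance is written TV. Minimizers and medians are chosen measurably. The error level $\alpha\in(0,1/3)$ is fixed. The positive constants $c,C$ depend only on $\alpha$ and on constants named in the assumptions.

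### 1.5 Outline of the paper

Section 2 presents the procedure and the main ideas. Sections 3 and 4 treat convex classes and sparse controls. Section 5 derives explicit rates, and Section 6 discusses limitations. The proofs are in Section 7 and Appendix A.

## 2 Main contents

### 2.1 Bootstrapping to hide the treatment

We observe $(x,y)\in\mathbb R^n\times\mathbb R^n$, where
$$y=\beta x+f+\epsilon,\qquad \epsilon\sim N(0,I_n). \tag{1}$$
The treatment $x$ is independent of $\epsilon$ and has a known law with $\mathbb E\|x\|_2^2\le1$. Its coordinates may be dependent or deterministic. The nuisance $f$ is a nonrandom element of a known class $\mathcal F$. In sparse regression, $f=W\gamma$ for a fixed matrix $W$ of controls, and the law of $x$ may depend on $W$.

For the usual scaling, with columns of norm $\sqrt n$ and noise level $\sigma$, multiply all radii by $\sigma/\sqrt n$. *A bounded radius therefore means root-$n$ inference.*

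Let $R(\mathcal F)$ be the infimum of those $t$ for which some estimator satisfies
$$\mathbb P(|\hat\beta-\beta|>t)\le\alpha\qquad\text{for all }\beta\in\mathbb R,\ f\in\mathcal F.$$
The probability is over both $x$ and $\epsilon$.

If $f$ were $N(0,\Delta)$, generalized least squares would have standard error
$$\operatorname{se}(x,\Delta)=\{x^T(I+\Delta)^{-1}x\}^{-1/2}\in(0,\infty].$$
For a family $\mathcal C$ of covariance matrices, define its least favorable upper quantile
$$\omega_a(\mathcal C)=\sup\big\{v\ge0:\ \mathbb P(\operatorname{se}(x,\Delta)\ge v)\ge a\ \text{ for some }\Delta\in\mathcal C\big\}. \tag{2}$$
We will use that, for $Q\succ0$ and $z\ne0$,
$$x^TQ^{-1}x=\max_v\{2v^Tx-v^TQv\}\ \ge\ (z^Tx)^2/z^TQz. \tag{3}$$

The procedure uses a covariance $\Sigma\succ0$, an integer $m\ge0$, and fitting maps $T_\lambda:\mathbb R^n\to\mathbb R^n$. None of these depends on the realized $x$. Put
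$$J=x^T\Sigma^{-1}x,\qquad z=\Sigma^{-1}x/J,$$
with $z=0$ if $x=0$. Start from an estimate $b=b_0$. For $\lambda=2^m,2^{m-1},\dots,1$ in turn, generate bootstrap responses and update $b$ by
$$y^*=y-bx+\lambda\zeta,\quad\zeta\sim N(0,\Sigma),\qquad b\leftarrow\operatorname{median}\big\{z^T(y-T_\lambda(y^*))\big\}. \tag{4}$$
The median is over $\zeta$, given the data. The last value of $b$ is $\hat\beta$.

### 2.2 Main ideas

Let $y_0=f+\epsilon$. For any fit $\hat f$,
$$z^T(y-\hat f)-\beta=z^T(y_0-\hat f).$$
If $\hat f$ were independent of $x$, we could average this error over assignments. Given a target radius $t$, the relevant average is $\|y_0-\hat f\|_N^2$, where
$$N=\mathbb E\,\frac{\Sigma^{-1}xx^T\Sigma^{-1}}{J+t^{-2}}. \tag{5}$$
The fit does depend on $x$, through the term $(\beta-b)x$ in $y^*$. However, if $|\beta-b|\le\lambda J^{-1/2}$, this term is at most one standard deviation of the bootstrap noise. The bootstrap median then behaves as if the term were absent. Adding noise to weaken dependence is familiar from adaptive data analysis and selective inference (Dwork et al., 2015; Tian and Taylor, 2018).

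For (4) to make progress, the fit must remove nearly all of the added noise in the seminorm $\|\cdot\|_N$. This happens when $\Sigma$ is least favorable. If a fit inside $\mathcal F$ could follow the noise, its linear part could be added to the noise to make $\Sigma$ less favorable still. The argument adapts the construction of the $\ell$-position of a convex body (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989). A logarithmic criterion, in the spirit of Tyler (1987), lets us dispense with concentration assumptions on $x$.

For the lower bound with sparse controls, we make a sparse prior imitate a dense Gaussian prior with arbitrary correlations. This builds on moment matching (Lepski et al., 1999) and on the fact that a sparse mixture can imitate a location shift (Cai and Jin, 2010; Kotekal and Gao, 2025).

## 3 Main results: convex classes

**Condition 3.1.** $\mathcal F\neq\{0\}$ is compact, convex and symmetric about the origin.

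Let $\|\cdot\|_{\mathcal F}$ be the norm on $\operatorname{span}\mathcal F$ with unit ball $\mathcal F$, and put
$$\mathcal C_{\mathcal F}=\{\operatorname{Cov}(\phi):\ \phi\text{ centered Gaussian in }\operatorname{span}\mathcal F,\ \mathbb E\|\phi\|_{\mathcal F}\le1\}.$$
Let $\kappa\ge1$ be the Gaussian $K$-convexity constant of this norm. It is the least number such that
$$\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_i\varphi(g)]\Big\|_{\mathcal F}^2\le\kappa^2\,\mathbb E\|\varphi(g)\|_{\mathcal F}^2 \tag{6}$$
for all standard Gaussian vectors $g$ and all square integrable $\varphi$. Pisier's theorem, together with John's theorem, gives $\kappa\le C\log(n+1)$ with an absolute constant (Pisier, 1989, Theorem 2.5). For ellipsoids, $\kappa=1$.

### 3.1 Preliminary lemmas

The first lemma reduces (4) to a denoising problem in which the realized treatment does not appear.

**Lemma 3.1.** Let $y=\beta x+y_0$ with $y_0$ independent of $x$. Let $t>0$, $A=\{J\ge t^{-2}\}$ and $D_\lambda=T_\lambda(y_0+\lambda\zeta)-y_0$. The output of (4) satisfies
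$$\mathbb P(|\hat\beta-\beta|>t)\le\mathbb P(A^c)+\mathbb P\big(A,\ J^{1/2}|b_0-\beta|>2^m\big)+80\sum_\lambda\mathbb E\min\Big\{1,\frac{\|D_\lambda\|_N^2}{\lambda^2}\Big\}. \tag{7}$$

We next choose $\Sigma$. Fix $W\in\mathbb R^{n\times p}$, a norm $\|\cdot\|_\circ$ on $\mathbb R^p$, numbers $t,r>0$ and $\eta\in(0,1]$. Over centered, jointly Gaussian pairs $(\xi,h)\in\mathbb R^n\times\mathbb R^p$, minimize
$$\mathbb E\log(1+t^2x^T\Sigma^{-1}x)+\eta\|\operatorname{Cov}\xi\|+\frac{\mathbb E\|h\|_\circ}{r},\qquad\Sigma=4^{-m}I+\operatorname{Cov}(\xi+Wh). \tag{8}$$
Write $\zeta_0=\xi+Wh$ and $\zeta=\zeta_0+2^{-m}g$, where $g\sim N(0,I_n)$ is independent of $(\xi,h)$.

**Lemma 3.2.** A minimizer of (8) exists and has the following properties.

(i) $\operatorname{tr}N\le\eta$.

(ii) $\|\operatorname{Cov}\xi\|\le1/\eta$, $\ \mathbb E\|h\|_\circ\le2r$, and $\Sigma\preceq(3/\eta)\{I+\operatorname{Cov}(Wh)\}$.

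(iii) $\mathbb E\langle Wh',\zeta_0\rangle_N\le\mathbb E\|h'\|_\circ/(2r)$ for every centered $h'$ that is jointly Gaussian with $(\xi,h)$.

(iv) Let $y_0=f+\epsilon'$, where $\epsilon'$ is centered, independent of $(\xi,h,g)$, and has covariance at most $I$. Let $1\le\lambda\le2^m$ and $Y=y_0+\lambda\zeta$. There is a random variable $Q\ge0$ with $\mathbb EQ\le18\eta$ such that every $T$ with $\|Y-T\|_N\le\|Y-f\|_N$ satisfies
$$\|T-y_0\|_N^2\le Q+8\lambda\langle T-f,\zeta_0\rangle_N.$$

Both lower bounds rest on the next lemma.

**Lemma 3.3.** Let $f$ be random and independent of $(x,\epsilon)$. Let $\phi\sim N(0,\Delta)$, a random vector $w$, and $\epsilon$ be mutually independent. Suppose that $v>0$,
$$\mathbb P(f\notin\mathcal F)+\operatorname{TV}(f+\epsilon,\ \phi+w+\epsilon)\le\alpha/4,\qquad\mathbb P(\operatorname{se}(x,\Delta)\ge v)\ge3\alpha.$$
If $t<v/8$, no estimator has $\mathbb P(|\hat\beta-\beta|>t)\le\alpha$ for both $\beta\in\{0,v/4\}$ and all nuisances in $\mathcal F$.

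Lemmas 3.1–3.3 are proved in Sections 7.1–7.3.

### 3.2 The minimax radius

**Theorem 3.4.** Under Condition 3.1, for every law of $x$ in model (1),
$$c\,\omega_{3\alpha}(\mathcal C_{\mathcal F})\ \le\ R(\mathcal F)\ \le\ C\kappa\,\omega_{\alpha/2}(\mathcal C_{\mathcal F}),$$
where $c$ and $C$ depend only on $\alpha$. The upper bound is attained by (4).

Theorem 3.4 is proved in Section 7.4.

**Remark 3.1.** If $x$ is Gaussian, possibly degenerate, the quantile level affects only constants. Indeed, every fixed quantile of a nonnegative quadratic form in $x$ is comparable to its mean, by Markov's inequality and the small-ball inequality of Carbery and Wright (2001). Hence
$$\omega_a(\mathcal C)^{-2}\asymp\inf_{\Delta\in\mathcal C}\operatorname{tr}\{(I+\Delta)^{-1}\,\mathbb Exx^T\}.$$

**Remark 3.2.** The nonlinear step is needed. Let $\mathcal F=\{\|f\|_1\le n\}$ and let $x$ be uniform on $\{\pm n^{-1/2}\}^n$. For $\Delta\in\mathcal C_{\mathcal F}$, at least half of the diagonal entries are at most $9$. Restricting $x$ to these coordinates gives a vector $z$ with $z^Tx\ge1/2$ and $\mathbb Ez^T\Delta z\le9$. By (3) and Theorem 3.4, $R(\mathcal F)\le C\log n$.

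In contrast, an estimator $a(x)+z(x)^Ty$ fails for large $\beta$ unless $z^Tx=1$, which forces $\|z\|_1\ge\sqrt n$. Give $f$ independent Cauchy coordinates of scale $c/\log n$, so that $f\in\mathcal F$ with probability at least $0.9$. Then $z^Tf$ is Cauchy with scale at least $c\sqrt n/\log n$. Every affine estimator therefore needs a radius of at least that order.

## 4 Main results: sparse controls

Let $W\in\mathbb R^{n\times p}$ be fixed, with $p\ge3$ and $1\le s\le p$. Define $R_s$ as $R(\mathcal F)$ was defined, but over
$$|\beta|\le p,\qquad f=W\gamma,\qquad\|\gamma\|_0\le s.$$
The nonzero entries of $\gamma$ are unrestricted. The working covariances are
$$\mathcal C_r=\Big\{W\Gamma W^T:\ \Gamma\succeq0,\ \sum_{l=1}^p\min(\Gamma_{ll}^{1/2},1)\le r\Big\}.$$

**Condition 4.1.** $\|W_l\|_2\le1$ for all $l$.

**Condition 4.2.** For some $K_0\ge1$,
$$K_0^{-1}\|v\|_2\le\|Wv\|_2\le K_0\|v\|_2\quad\text{whenever}\quad\|v\|_0\le s_*=\lceil C_0\,s\log^5p\rceil.$$

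The constant $C_0=C_0(\alpha,K_0)$ is fixed in Section 7.7. Neither condition involves $x$, so the treatment may be highly correlated with the controls.

### 4.1 Preliminary lemmas

**Lemma 4.1** (Sparse imitation of a Gaussian prior). Assume Condition 4.1. There is $c_0=c_0(\alpha)>0$ with the following property. For every $\Delta\in\mathcal C_{c_0s/\log p}$ there are random vectors $\gamma$ and $w$ such that
$$\mathbb P(\|\gamma\|_0>s)+\operatorname{TV}(W\gamma+\epsilon,\ \phi+w+\epsilon)\le\alpha/4,$$
where $\phi\sim N(0,\Delta)$ and the terms in each sum are independent.

Let $P_S$ be the projection onto the orthogonal complement of the columns of $W_S$. The next bound is a variant of the Lasso analysis of Bickel et al. (2009).

**Lemma 4.2.** Assume Condition 4.2 and $|S|+s+\lceil64K_0^4s\rceil\le s_*$. Let $X=P_SW$ and $Y=X\gamma+e_1+e_2$, where $\|\gamma\|_0\le s$ and $\gamma_S=0$. Let $\tilde\gamma$ minimize $\frac12\|Y-Xv\|_2^2+\Lambda\|v\|_1$ subject to $v_S=0$, where $\Lambda>0$. If $\|X^Te_1\|_\infty\le\Lambda/2$, then
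$$\|\tilde\gamma-\gamma\|_1\le4\|e_2\|_2^2/\Lambda+16K_0^2\Lambda s.$$

These lemmas are proved in Sections 7.5 and 7.6.

### 4.2 The minimax radius

**Theorem 4.3.** Assume Condition 4.1. For every law of $x$ in model (1),
$$R_s\ \ge\ \tfrac18\min\big\{p,\ \omega_{3\alpha}(\mathcal C_{c_0s/\log p})\big\}.$$
If Condition 4.2 also holds and $p\ge p_0(\alpha)$, then
$$R_s\ \le\ C\,\omega_{\alpha/2}(\mathcal C_{s_*}),$$
where $C$ depends only on $\alpha$.

Theorem 4.3 is proved in Section 7.7. The estimator projects out a nonrandom set of controls and applies (4). Each fit is a Lasso followed by a weighted least squares step in an $\ell_1$ ball around the Lasso solution.

## 5 The amount of randomization

We now evaluate the bounds. For the lower bound we ask that the controls be spread over all directions.

**Condition 5.1.** $WW^T\succeq K_1^{-1}(p/n)I_n$ for some $K_1\ge1$.

Conditions 4.1, 4.2 and 5.1 hold for $W=I_n$. They also hold with high probability for independent uniform unit columns when $p\ge2n$ and $s_*\log p\le cn$, by Corollary 5.35 of Vershynin (2010) and a union bound. Let
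$$\mu=\max_{l\le p}\{\mathbb E(W_l^Tx)^2\}^{1/2}$$
measure the correlation between the treatment and the controls.

**Theorem 5.1.** Assume Condition 4.1 and $\|x\|_2\le1$ almost surely. Let $G\ge1$ be an integer.

(i) Assume Condition 5.1. If $\mathbb P(\operatorname{dist}(x,V)\le\delta)\ge3\alpha$ for some $\delta\ge0$ and some linear subspace $V$ with $\dim V\le G$, then
$$R_s\ge c\min\Big\{\frac1\delta,\ 1+\frac{s}{\sqrt{nG}\,\log p}\Big\},\qquad c=c(\alpha,K_1).$$

(ii) Assume Condition 4.2 and $p\ge p_0$, and let $\delta\in(0,1]$. If $\mathbb P(\operatorname{dist}(x,V)<\delta)\le\alpha/4$ for every linear subspace $V$ with $\dim V<G$, and $s_*\mu^2\le c$, then
$$R_s\le C\big(1+s_*\mu/\sqrt G\big).$$
Here $c$ and $C$ depend on $(\alpha,\delta,K_0)$.

Theorem 5.1 is proved in Section 7.8. Up to logarithms, part (ii) divides the usual bias bound, sparsity times correlation, by $\sqrt G$. When $\mu^2\lesssim\log p/n$, the two parts identify the same critical dimension $s^2/n$, again up to logarithms. Root-$n$ inference is possible if the treatment stays away from all subspaces of that dimension. It is impossible if the treatment concentrates near a subspace of smaller dimension.

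**Corollary 5.2.** Assume Conditions 4.1, 4.2 and 5.1, $p\ge p_0$, and $s\log^6p\le cn$.

(i) Suppose that $\|x\|_2=1$, that $G\,\mathbb Exx^T$ is a projection of rank $G$, and that $\mu^2\le K_2\log p/n$. Then
$$c\Big(1+\frac{s}{\sqrt{nG}\,\log p}\Big)\le R_s\le C\Big(1+\frac{s\log^{11/2}p}{\sqrt{nG}}\Big).$$

(ii) Let $n$ be a power of two and $s\ge\sqrt n$. There is a law on $\{\pm n^{-1/2}\}^n$, generated by $\lceil\log_2(s^2\log^{11}p/n)\rceil$ fair coin flips, with $R_s\le C$. Every law on this set generated by $k$ flips has $R_s\ge c\,2^{-k/2}s/(\sqrt n\log p)$.

The first two assumptions of (i) hold when $G$ equal clusters receive independent signs. They also hold when $x$ is uniform on $G$ orthonormal assignments. The corollary is proved in Section 7.9.

**Example 5.1.** Let $W=I_n$, and give $G$ equal clusters independent signs $\pm n^{-1/2}$. Let $\gamma$ equal $1$ on $s\le n/G$ units of one cluster and $0$ elsewhere. The nodewise Lasso, with any penalty above $n^{-1/2}$, returns the score vector $x$. The Lasso with penalty $2\sqrt{\log n}$ on the controls sets all of them to zero with probability tending to one. The debiased Lasso then equals $x^Ty$, and its error is $\pm s/\sqrt n+N(0,1)$.

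For $s\asymp n^{0.6}$ and $G\asymp n^{0.3}$ this error is of order $n^{0.1}$. By Corollary 5.2, the bootstrap estimator has bounded radius uniformly over the whole class.

## 6 Discussions

Li (2017) showed that the bootstrap can remove the bias caused by strong signals. Our results show that a bootstrap can also remove bias caused by weak signals when the treatment is randomized, and they describe how much can be removed under each randomization law.

We do not claim that the logarithmic factors are sharp. The procedure uses the noise level, the treatment law and the nuisance class, and we prove coverage rather than asymptotic normality. Each fit in (4) consists of convex programs, but we give no efficient algorithm for choosing $\Sigma$. It remains open to treat arbitrary joint laws of the treatment and the controls, and to replace $s$ by the number of weak signals in Theorem 4.3.

## 7 Proofs of main lemmas and theorems

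### 7.1 Proof of Lemma 3.1

On $A$ we have $J\ge(J+t^{-2})/2$. Hence, for fixed $v$,
$$\mathbb E[1_AJ(z^Tv)^2]\le2\|v\|_N^2. \tag{9}$$
Let $q_\lambda=\mathbb P(J^{1/2}|z^TD_\lambda|>\lambda/2\mid x,y_0)$. Since $D_\lambda$ is independent of $x$, Chebyshev's inequality and (9) give
$$\mathbb E1_Aq_\lambda\le8\,\mathbb E\min\{1,\|D_\lambda\|_N^2/\lambda^2\}.$$
By Markov's inequality, outside an event whose probability is bounded by the right side of (7), three things hold: $A$ occurs, $J^{1/2}|b_0-\beta|\le2^m$, and $q_\lambda\le1/10$ for all $\lambda$.

Fix such data, and suppose that $J^{1/2}|b-\beta|\le\lambda$ at the start of step $\lambda$. Then
$$y^*=y_0+\lambda\{\zeta+(\beta-b)x/\lambda\}.$$
The shift of $\zeta$ has Mahalanobis length at most one. It therefore changes the law of $\zeta$ by at most $(2\pi)^{-1/2}<0.4$ in TV. So the error
$$z^T(y-T_\lambda(y^*))-\beta=z^T(y_0-T_\lambda(y^*))$$
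exceeds $\lambda J^{-1/2}/2$ in absolute value with bootstrap probability less than $1/2$. The new value of $b$ thus satisfies $J^{1/2}|b-\beta|\le\lambda/2$. By induction, $|\hat\beta-\beta|\le J^{-1/2}/2\le t$. ∎

### 7.2 Proof of Lemma 3.2

The criterion (8) is a continuous function of the joint covariance of $(\xi,h)$ and has bounded sublevel sets. So a minimizer exists.

Along a smooth path of covariances with derivative $\dot\Sigma$, the first term of (8) has derivative $-\operatorname{tr}(N\dot\Sigma)$. Differentiation under the expectation is valid because the derivative of the integrand is bounded by $4^m\|\dot\Sigma\|$. We use three perturbations, with $\delta\downarrow0$.

(i) Add an independent $N(0,\delta I)$ vector to $\xi$. Minimality gives $-\operatorname{tr}N+\eta\ge0$.

(ii) Multiply $(\xi,h)$ by $1-\delta$. Minimality gives
$$2\eta\|\operatorname{Cov}\xi\|+\mathbb E\|h\|_\circ/r\le2\operatorname{tr}(N\operatorname{Cov}\zeta_0)\le2\operatorname{tr}(N\Sigma)=2\,\mathbb E\frac{J}{J+t^{-2}}\le2.$$
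The bound on $\Sigma$ follows from $\Sigma\preceq I+2\operatorname{Cov}\xi+2\operatorname{Cov}(Wh)$.

(iii) Replace $h$ by $h+\delta h'$. The first term of (8) has derivative $-2\mathbb E\langle Wh',\zeta_0\rangle_N$, and the last term increases by at most $\delta\,\mathbb E\|h'\|_\circ/r$.

For (iv), put $e=\epsilon'+\lambda2^{-m}g$, so that $Y=f+e+\lambda\zeta_0$. The assumption on $T$ gives
$$\|T-f\|_N^2\le2\langle T-f,e\rangle_N+2\lambda\langle T-f,\zeta_0\rangle_N.$$
Since $2\langle T-f,e\rangle_N\le\frac12\|T-f\|_N^2+2\|e\|_N^2$, we obtain
$$\|T-f\|_N^2\le4\|e\|_N^2+4\lambda\langle T-f,\zeta_0\rangle_N.$$
The claim follows with $Q=8\|e\|_N^2+2\|\epsilon'\|_N^2$. Its mean is at most $18\eta$ by (i). ∎

### 7.3 Proof of Lemma 3.3

Suppose that such an estimator exists, and test $\beta=0$ against $\beta=v/4$ by $1\{\hat\beta>v/8\}$. Consider the model $y=\beta x+\phi+w+\epsilon$, with $x$ independent of the other terms. In this model the two error probabilities sum to at most $2(\alpha+\alpha/4)=2.5\alpha$.

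Given $x$ with $\operatorname{se}(x,\Delta)\ge v$, the two laws of $y$ differ by at most $1/(4\sqrt{2\pi})<0.1$ in TV, since adding $w$ cannot increase this distance. So the error probabilities sum to at least $0.9\cdot3\alpha=2.7\alpha$, a contradiction. ∎

### 7.4 Proof of Theorem 3.4

*Lower bound.* Let $\phi$ be centered Gaussian with covariance $\Delta\in\mathcal C_{\mathcal F}$, and take $f=(\alpha/4)\phi$. Markov's inequality gives $\mathbb P(f\notin\mathcal F)\le\alpha/4$. Also
$$\operatorname{se}(x,(\alpha/4)^2\Delta)\ge(\alpha/4)\operatorname{se}(x,\Delta).$$
Lemma 3.3 with $w=0$ yields $R(\mathcal F)\ge(\alpha/32)\,\omega_{3\alpha}(\mathcal C_{\mathcal F})$.

*Upper bound.* Let the columns of $W$ be a basis of $\operatorname{span}\mathcal F$, and put $\|h\|_\circ=\|Wh\|_{\mathcal F}$. Set $\eta=\alpha/20000$ and $r=\kappa/\eta$. Choose $m$ with $4^m\ge1+\sup_{f\in\mathcal F}\|f\|_2^2$, and take any
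$$t>2r\sqrt{3/\eta}\ \omega_{\alpha/2}(\mathcal C_{\mathcal F}).$$
Use the minimizer of (8). Let $b_0=z^Ty$, and let $T_\lambda(Y)$ minimize $\|Y-\cdot\|_N$ over $\mathcal F$. We bound the three terms of (7).

By Lemma 3.2(ii), $\Delta=\operatorname{Cov}(Wh)/(2r)^2$ belongs to $\mathcal C_{\mathcal F}$, and $J^{-1/2}\le2r\sqrt{3/\eta}\,\operatorname{se}(x,\Delta)$. Thus $\mathbb P(A^c)\le\alpha/2$.

By (9) and Lemma 3.2(i), the second term is at most $2\cdot4^{-m}\,\mathbb E\|y_0\|_N^2\le2\eta$.

For the third term, write $(\epsilon,g,\xi,h)$ as a linear function of one standard Gaussian vector. Let $Wh'$ be the linear part, as in (6), of $T=T_\lambda(y_0+\lambda\zeta)$. Since $\|T\|_{\mathcal F}\le1$, we have $\mathbb E\|h'\|_\circ\le\kappa$. The vector $\zeta_0$ is linear and centered, so Lemma 3.2(iii) gives
$$\mathbb E\langle T-f,\zeta_0\rangle_N=\mathbb E\langle Wh',\zeta_0\rangle_N\le\kappa/(2r)=\eta/2.$$
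By Lemma 3.2(iv), $\mathbb E\|D_\lambda\|_N^2\le22\eta\lambda$. Summing over $\lambda$, the third term is at most $3520\eta$.

The total is less than $\alpha$, so $R(\mathcal F)\le t$. ∎

### 7.5 Proof of Lemma 4.1

Write $\Delta=W\Gamma W^T$ with $\sum_l\min(\rho_l,1)\le r=c_0s/\log p$, where $\rho_l=\Gamma_{ll}^{1/2}$. Let $S=\{l:\rho_l\ge1\}$, and put
$$\delta=\alpha/16,\qquad d=\lceil2\log p\rceil,\qquad q=\sqrt{2\log(2p/\delta)}.$$
Choose $c_0(\alpha)$ so that $6q\sqrt d\,r\le\delta s$. Take the nodes $\tau_i$ and weights $w_i$ of Lemma A.2.

Draw $h\sim N(0,\Gamma)$. The event $E=\{|h_l|\le q\rho_l\text{ for all }l\}$ has probability at least $1-\delta$. Given $h\in E$ and $u\in[0,1]$, let $\nu_{li}$, for $l\notin S$, be independent Poisson variables with means
$$q\rho_l|w_i|+u\,h_lw_i\ \ge0.$$
Put $\gamma^u_l=\sum_i\tau_i\nu_{li}$ for $l\notin S$, and $\gamma^u_S=0$. The law of $\gamma^0$ does not depend on $h$.

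On $E$, let $\gamma$ equal $h$ on $S$ and $\gamma^1$ on $S^c$. Off $E$, let $\gamma=0$. Then
$$\mathbb E\|\gamma\|_0\le|S|+6q\sqrt d\sum_{l\notin S}\rho_l\le6q\sqrt d\,r\le\delta s,$$
so $\mathbb P(\|\gamma\|_0>s)\le\delta$.

Fix $h\in E$ and a Borel set $B$. Let $F(\theta)=\mathbb P(\theta+\epsilon\in B)$ and
$$\theta_u=W\gamma^u+W_Sh_S+(1-u)W_{S^c}h_{S^c}.$$
For a Poisson variable $\nu$ and a bounded function $\psi$, the derivative of $\mathbb E\psi(\nu)$ in the mean is $\mathbb E\{\psi(\nu+1)-\psi(\nu)\}$. Since $\sum_iw_i=0$, it follows that
$$\frac{d}{du}\mathbb EF(\theta_u)=\sum_{l\notin S}h_l\,\mathbb E\Big[\sum_iw_iF(\theta_u+\tau_iW_l)-W_l^T\nabla F(\theta_u)\Big].$$
By Lemma A.2, the right side is at most $qr\cdot3\sqrt d/p\le\delta$ in absolute value.

Now $\theta_1=W\gamma$ and $\theta_0=Wh+W\gamma^0$. Integrating over $u$ and $h$, and allowing for $E^c$, we get
$$\operatorname{TV}(W\gamma+\epsilon,\ Wh+W\gamma^0+\epsilon)\le2\delta,$$
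with $\gamma^0$ independent of $h$. Take $\phi=Wh$ and $w=W\gamma^0$, and note that $3\delta\le\alpha/4$. ∎

### 7.6 Proof of Lemma 4.2

Let $v=\tilde\gamma-\gamma$ and let $U$ be the support of $\gamma$. Comparing the objective at $\tilde\gamma$ and $\gamma$ gives
$$\tfrac12\|Xv\|_2^2\le\langle e_1+e_2,Xv\rangle+\Lambda(2\|v_U\|_1-\|v\|_1).$$
Use $\langle e_1,Xv\rangle\le\frac\Lambda2\|v\|_1$ and $\langle e_2,Xv\rangle\le\|e_2\|_2^2+\frac14\|Xv\|_2^2$ to get
$$\tfrac14\|Xv\|_2^2+\tfrac\Lambda2\|v\|_1\le\|e_2\|_2^2+2\Lambda\sqrt s\,\|v_U\|_2. \tag{10}$$

Let $k=\lceil64K_0^4s\rceil$. If $v'$ vanishes on $S$ and has at most $s+k$ nonzero entries, Condition 4.2 gives
$$\|Xv'\|_2=\min_u\|Wv'+W_Su\|_2\ge\|v'\|_2/K_0.$$
Apply this to the restriction of $v$ to $U$ and its $k$ largest entries outside $U$. Bounding the remaining blocks by Lemma A.1, we obtain
$$\|v_U\|_2\le K_0\|Xv\|_2+K_0^2\|v\|_1/\sqrt k.$$
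Hence the last term of (10) is at most $\frac14\|Xv\|_2^2+4K_0^2\Lambda^2s+\frac\Lambda4\|v\|_1$. Rearranging proves the lemma. ∎

### 7.7 Proof of Theorem 4.3

The lower bound follows from Lemmas 4.1 and 3.3, applied with any positive $v<\min\{p,\omega_{3\alpha}(\mathcal C_{c_0s/\log p})\}$.

For the upper bound, set
$$\eta=\alpha/20000,\qquad m=\lceil2\log_2p\rceil,\qquad r=C_1s\log^2p,\qquad s_1=r^2/s,$$
where $C_1(\alpha,K_0)$ is chosen in Step 3. Then choose $C_0$ so that
$$s_*\ge4s_1\log p+3r+s+\lceil64K_0^4s\rceil.$$
Take any $t>\sqrt{3/\eta}\ \omega_{\alpha/2}(\mathcal C_{s_*})$. We show that $R_s\le t$. Since $R_s\le p$, we may assume $t\le p$.

*Step 1: the bootstrap covariance.* For $S\subseteq\{1,\dots,p\}$, let $\Phi(S)$ be the minimum of (8) with $x$ replaced by $P_Sx$, with $W$ replaced by $P_SW$, and with $\|\cdot\|_\circ=\|\cdot\|_1$. Choose $S$ to minimize $\Phi(S)+|S|/s_1$, and let $(\xi,h)$ be the corresponding pair.

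The choice $\xi\sim N(0,I)$, $h=0$ and Jensen's inequality show that $\Phi(\emptyset)\le\log(1+p^2)+1\le4\log p$. Hence $|S|\le4s_1\log p$.

Fix $l$ and let $S'=S\cup\{l\}$. Replace $\xi$ by $P_{S'}\xi$ and set $h_l$ to zero. This does not increase $\|\operatorname{Cov}\xi\|$. The new covariance $\Sigma'$ satisfies $v^T\Sigma'v\ge(P_{S'}v)^T\Sigma(P_{S'}v)$ for all $v$, so (3) gives
$$(P_{S'}x)^T\Sigma'^{-1}P_{S'}x\le(P_Sx)^T\Sigma^{-1}P_Sx.$$
Thus $\Phi(S')\le\Phi(S)-\mathbb E|h_l|/r$, and the choice of $S$ implies $\mathbb E|h_l|\le r/s_1$.

Let $\Gamma=\operatorname{Cov}h$ and $\rho_l=\Gamma_{ll}^{1/2}=\sqrt{\pi/2}\,\mathbb E|h_l|$. We have $\max_l\rho_l\le2r/s_1$, and Lemma 3.2(ii) gives $\sum_l\rho_l\le3r$. By Lemma A.1,
$$\mathbb E\|Wh\|_2^2\le2K_0^2(6r^2/s_1+9r^2/s_*)\le30K_0^2s. \tag{11}$$

Write $P=P_S$ and $X=PW$. We apply (4) to $(Px,Py)$ with $b_0=0$. From now on $J$, $N$ and $A$ refer to $Px$, and $y_0=X\gamma+P\epsilon$. Since $X_S=0$, we may assume $\gamma_S=0$.

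*Step 2: the first two terms of (7).* Let $I_S$ be the diagonal indicator matrix of $S$, and put $\Delta_u=W(\Gamma+uI_S)W^T$. This matrix belongs to $\mathcal C_{s_*}$ for every $u\ge0$. By Lemma 3.2(ii) and (3),
$$J\ge\frac\eta3\max_{v:\,W_S^Tv=0}\{2v^Tx-v^T(I+\Delta_0)v\}=\frac\eta3\lim_{u\uparrow\infty}\operatorname{se}(x,\Delta_u)^{-2}.$$
So $A^c$ is contained in the increasing union of the events $\{\operatorname{se}(x,\Delta_u)>t\sqrt{\eta/3}\}$. Each has probability less than $\alpha/2$, and therefore $\mathbb P(A^c)\le\alpha/2$.

Next, $J\le\|x\|_2\|\Sigma^{-1}Px\|_2$ and $\mathbb E[1_A\|\Sigma^{-1}Px\|_2^2/J]\le2\operatorname{tr}N\le1$. The Cauchy–Schwarz inequality gives $\mathbb E1_AJ^{1/2}\le1$. Since $|\beta|\le p$ and $2^m\ge p^2$, the second term of (7) is at most $1/p$.

*Step 3: the fits.* For an input $Y$, let $\tilde\gamma$ be the Lasso of Lemma 4.2 with $\Lambda=4\lambda\sqrt{3\log p/\eta}$. When $Y=y_0+\lambda\zeta$, we have $Y=X\gamma+e_1+e_2$ with
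$$e_1=P\epsilon+\lambda2^{-m}g+\lambda\xi,\qquad e_2=\lambda Xh.$$
The vector $e_1$ is centered Gaussian with covariance at most $(3\lambda^2/\eta)I$. Hence $\|X^Te_1\|_\infty\le\Lambda/2$ with probability at least $1-2/p$. By (11) and Gaussian concentration, $\|e_2\|_2^2\le CK_0^2\lambda^2s\log p$ with probability at least $1-1/p$. On these events, Lemma 4.2 gives
$$\|\tilde\gamma-\gamma\|_1\le\lambda\bar\rho,\qquad\bar\rho=C_2s\sqrt{\log p}, \tag{12}$$
where $C_2=C_2(\alpha,K_0)$ does not depend on $C_1$.

Define $T_\lambda(Y)=X\hat\gamma$, where $\hat\gamma$ minimizes $\|Y-Xv\|_N$ over $\|v-\tilde\gamma\|_1\le\lambda\bar\rho$. Let $Z_l=\langle X_l,\zeta_0\rangle_N$. Under (12), $\gamma$ is feasible and
$$\langle T_\lambda(Y)-X\gamma,\zeta_0\rangle_N\le2\lambda\bar\rho\max_l|Z_l|.$$
Apply Lemma 3.2(iii) with $h'$ equal to $Z_l$ in coordinate $l$ and zero elsewhere. It gives $\mathbb EZ_l^2\le\mathbb E|Z_l|/(2r)$, so $Z_l$ has standard deviation at most $1/(2r)$. Therefore $\mathbb E\max_l|Z_l|\le\sqrt{2\log(2p)}/(2r)$, and Lemma 3.2(iv) yields
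$$\mathbb E\min\Big\{1,\frac{\|D_\lambda\|_N^2}{\lambda^2}\Big\}\le\frac3p+\frac{18\eta}{\lambda^2}+\frac{8\bar\rho\sqrt{2\log(2p)}}{r}.$$
There are $m+1=O(\log p)$ values of $\lambda$. So the third term of (7) is at most
$$240(m+1)/p+1920\eta+C'C_2/C_1,$$
with $C'$ absolute. Each summand is at most $\alpha/10$ once $p_0$ and $C_1$ are large enough. Together with Step 2, the right side of (7) is at most $\alpha$. ∎

### 7.8 Proof of Theorem 5.1

(i) Let $r=c_0s/\log p$ and $\rho^2=r^2/(K_1nG)$. Let $\Delta$ be $\rho^2$ times the projection onto $V$. For $\phi\sim N(0,\Delta)$, put $h=W^T(WW^T)^{-1}\phi$. Then $Wh=\phi$, and
$$\mathbb E\|h\|_2^2\le(K_1n/p)\rho^2G=r^2/p.$$
By the Cauchy–Schwarz inequality, the standard deviations of the $h_l$ sum to at most $r$. Thus $\Delta\in\mathcal C_r$. Finally,
$$\operatorname{se}(x,\Delta)^{-2}\le\operatorname{dist}(x,V)^2+(1+\rho^2)^{-1}.$$
The claim follows from Theorem 4.3 and $s\le p$.

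(ii) By Theorem 4.3, it suffices to bound $\omega_{\alpha/2}(\mathcal C_{s_*})$. Put $\vartheta=\alpha\delta^4/80$, and choose $c$ so that $K_0^2s_*\mu^2\le\vartheta$.

Let $x_1$ be the component of $x$ orthogonal to the top $G-1$ eigenvectors of $\mathbb Exx^T$, and let $M=\mathbb Ex_1x_1^T$. Then
$$\|M\|\le1/G,\qquad\max_l\|M^{1/2}W_l\|_2\le\mu,\qquad\mathbb P(\|x_1\|_2<\delta)\le\alpha/4.$$
Write $x_1=M^{1/2}w$ with $\mathbb Eww^T\preceq I$.

Take $\Delta=WHH^TW^T\in\mathcal C_{s_*}$, where the row norms $\rho_l$ of $H$ satisfy $\sum_l\min(\rho_l,1)\le s_*$. Let $S=\{l:\rho_l\ge1\}$, so that $|S|\le s_*$. Let $H_0$ be $H$ with the rows in $S$ set to zero. Lemma A.1 and Condition 4.2 give
$$\|WH_0\|_F^2\le4K_0^2s_*,\qquad\|M^{1/2}(I-P_S)\|_F^2\le K_0^2\,\mathbb E\|W_S^Tx_1\|_2^2\le K_0^2s_*\mu^2.$$
Hence $B=M^{1/2}P_SWH=M^{1/2}WH_0-M^{1/2}(I-P_S)WH_0$ satisfies
$$\|B\|_*\le\mu\sum_{l\notin S}\rho_l+\|M^{1/2}(I-P_S)\|_F\|WH_0\|_F\le3K_0^2s_*\mu.$$

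Let $j=\lfloor\vartheta G\rfloor$, let $U$ project onto the top $j$ left singular vectors of $B$, and put
$$z=P_SM^{1/2}(I-U)w.$$
The $(j+1)$-th singular value of $B$ is at most $\|B\|_*/(j+1)$. Therefore
$$\mathbb Ez^T\Delta z\le\|B^T(I-U)\|_F^2\le\frac{\|B\|_*^2}{\vartheta G}.$$
Also $x_1-z=(I-P_S)x_1+P_SM^{1/2}Uw$ is an orthogonal sum, so
$$\mathbb E\|z-x_1\|_2^2\le K_0^2s_*\mu^2+j/G\le2\vartheta.$$

By Markov's inequality, with probability at least $1-\alpha/4-\alpha/5>1-\alpha/2$,
$$\|x_1\|_2\ge\delta,\qquad\|z-x_1\|_2\le\delta^2/2,\qquad z^T\Delta z\le\frac{10\|B\|_*^2}{\alpha\vartheta G}.$$
On this event $z^Tx\ge\delta^2/2$ and $\|z\|_2\le3/2$. By (3), $\operatorname{se}(x,\Delta)\le C(1+s_*\mu/\sqrt G)$. The constant does not depend on $\Delta$, which proves the claim. ∎

### 7.9 Proof of Corollary 5.2

(i) The treatment lies in a subspace of dimension $G$, so Theorem 5.1(i) applies with $\delta=0$.

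If $\dim V<G'=\lceil\alpha G/6\rceil$, the squared norm of the projection of $x$ onto $V$ has mean at most $\alpha/6$. Hence $\mathbb P(\operatorname{dist}(x,V)<1/2)\le2\alpha/9$. Apply Theorem 5.1(ii) with $G'$ and $\delta=1/2$.

(ii) A law generated by $k$ flips is supported on a subspace of dimension at most $2^k$. Theorem 5.1(i) gives the lower bound.

For the construction, note that Condition 5.1 forces $n\le p$. Multiply the columns of a normalized $n\times n$ Hadamard matrix by independent signs. By Hoeffding's inequality and a union bound, some choice of signs makes every row $x$ satisfy
$$\max_l(W_l^Tx)^2\le2\log(4np)/n\le8\log p/n.$$
Fix these signs, and let $k=\lceil\log_2(s^2\log^{11}p/n)\rceil$. The assumption $s\log^6p\le cn$ gives $2^k\le n$. Draw $x$ uniformly from $2^k$ of the rows, and apply (i). ∎

## A Some technical lemmas

**Lemma A.1.** Split the coordinates of $v$, in decreasing order of magnitude, into blocks $U_1,U_2,\dots$ of size $k$, the last possibly smaller. Then
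$$\sum_{i\ge2}\|v_{U_i}\|_2\le\|v\|_1/\sqrt k.$$
Under Condition 4.2, a centered random vector $h$ with coordinate standard deviations $\rho_l$ satisfies
$$\mathbb E\|Wh\|_2^2\le2K_0^2\Big\{\sum_l\rho_l^2+\Big(\sum_l\rho_l\Big)^2\Big/s_*\Big\}.$$

*Proof.* Each entry in $U_i$ is at most $\|v_{U_{i-1}}\|_1/k$ in magnitude, which gives the first claim. With $k=s_*$, it implies $\|Wh\|_2\le K_0(\|h\|_2+\|h\|_1/\sqrt{s_*})$. Square this inequality and use $\mathbb E\|h\|_1^2\le(\sum_l\rho_l)^2$. ∎

**Lemma A.2.** For every integer $d\ge1$ there are finitely many nodes $\tau_i$ and weights $w_i$, with $\sum_iw_i=0$ and $\sum_i|w_i|\le3\sqrt d$, that have the following property. For every Borel set $B$, the function $F(\theta)=\mathbb P(\theta+\epsilon\in B)$ satisfies
$$\Big|\sum_iw_iF(\theta+\tau_iv)-v^T\nabla F(\theta)\Big|\le3\sqrt d\,e^{-d/2}\qquad\text{for all }\theta\text{ and all }\|v\|_2\le1.$$

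*Proof.* Let $\tau=\sqrt d/3$. Bernstein's inequality states that $|P'(0)|\le(d/\tau)\max_{[-\tau,\tau]}|P|$ for polynomials $P$ of degree at most $d$. By the separation theorem, the functional $P\mapsto(\tau/d)P'(0)$ lies in the convex hull of the functionals $P\mapsto\pm P(u)$, $|u|\le\tau$. This hull is compact. So there are finitely many $\tau_i\in[-\tau,\tau]$ and $w_i$ with
$$\sum_iw_iP(\tau_i)=P'(0)\ \text{ for all such }P,\qquad\sum_i|w_i|\le d/\tau=3\sqrt d.$$
Taking $P=1$ gives $\sum_iw_i=0$.

The $k$-th derivative of $u\mapsto F(\theta+uv)$ is bounded by $\mathbb E|\mathrm{He}_k(Z)|\le\sqrt{k!}$, where $\mathrm{He}_k$ is the Hermite polynomial and $Z\sim N(0,1)$. On $[-\tau,\tau]$, this function therefore differs from its Taylor polynomial of degree $d$ by at most
$$\frac{\tau^{d+1}}{\sqrt{(d+1)!}}\le\Big(\frac{e\tau^2}{d+1}\Big)^{(d+1)/2}\le(e/9)^{(d+1)/2}\le e^{-d/2}.$$
Apply the identity for $P'(0)$ to the Taylor polynomial. ∎
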